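# Losing Linear Speedup in Asynchronous Federated Learning When Client Samples Are Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Federated Averaging (DeFedAvg) samples $n$ of $N$ clients uniformly in each round and accepts stale updates. For each bounded delay pattern, it converges at the rate $\mathcal O(1/\sqrt{nT})$. We ask whether this guarantee holds for all patterns at once, as is needed when the sampled clients are known in advance. For a large client population it does not. We construct smooth clients with exact gradients and a convex average on which delays of at most one round keep the gradient norm bounded away from zero. The delays neither drop nor reorder any update. We also determine the size of the effect. With step size $\gamma$, smoothness $L$ and heterogeneity $\nu$, the additional error is of order $\rho^2\nu^2$, where $\rho=\min\{1,\gamma LN/n\}$. It appears once the samples are known about $1/(\gamma L\rho)$ rounds ahead, and this threshold is tight up to a logarithm. After tuning the step size, the rate that holds simultaneously for all delays up to $\lambda$ is $\Theta(\lambda/T+1/\sqrt{nT}+(N/nT)^{2/3})$.

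## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with the clients. In FedAvg [1], the server samples a cohort of clients, waits while they train locally, and averages their updates. The number of rounds needed for high accuracy is inversely proportional to the cohort size, a property called *linear speedup*.

Waiting for slow clients is costly, so asynchronous FL accepts updates computed from old models. Wang, Li, Jin and Zhang [2] proposed DeFedAvg, which combines such stale updates with uniform client sampling, and proved that it keeps linear speedup. Their only stated condition on the delays is an upper bound. Their proof also uses that the current model is independent of the next cohort.

That independence is automatic in synchronous training, even if the random seed is public. In asynchronous training it is not. The model depends on the delays, and the delays are set by clients and networks that may already know the coming cohorts. The opening looks small, because an update that is one round stale differs from a fresh one only at second order in the step size. This leads to the following question: *Can the linear speedup of DeFedAvg be extended to delays chosen with knowledge of future cohorts, and how far ahead can the cohorts safely be known?*

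### 1.1 Our Contributions

Let $\rho=\min\{1,\gamma LN/n\}$ and $H_*=1/(\gamma L\rho)$. We prove the following.

- *Short Notice Is Harmless.* If cohorts are known at most $cH_*$ rounds ahead, the usual rate holds. With any longer notice, the error grows by at most $\mathcal O(\rho^2\nu^2)$. Both bounds allow local steps and stochastic gradients (Theorem 1).
- *One Round of Staleness Attains the Worst Case.* With notice $H_*$ times a logarithm, delays in $\{0,1\}$ can keep every iterate after an initial period at squared gradient norm $\Omega(\rho^2\nu^2)$ (Theorem 2). At the learning rates of [2], this is a constant whenever $N\ge\sqrt{nT}$.
- *Tight Uniform Rate.* Linear speedup holds simultaneously for all delay patterns only after order $n\lambda^2+N^4/n$ rounds. Without notice, order $n\lambda^2$ rounds suffice (Theorem 3).

### 1.2 Related Works

#### 1.2.1 Asynchronous SGD and FL Algorithms

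Under the usual independence conditions, staleness affects only lower-order terms of the rate [2]–[5]. Alistarh, De Sa and Konstantinov [6] allow a scheduler that sees the coins already flipped. They obtain a slowdown proportional to a large maximum delay. Dahan et al. [7] allow delays that depend on the data being processed. To our knowledge, earlier work neither bounds the effect of delays that anticipate future samples nor shows that such delays can cause an error floor.

#### 1.2.2 Arbitrary Data Orders

Training can be damaged by reordering data [8] or dropping updates [9]. Our scheduler can do neither. Koloskova et al. [10] analyze delay-free SGD under arbitrary orders, using windows of length $\Theta(1/\gamma L)$. We borrow these windows. Their analysis evaluates a window's samples at a point determined by the past, which is exactly the property lost here. For $n=1$ and $\gamma LN\le1$, our additional term equals their error term for incremental gradient under the worst permutation, although our samples are independent.

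#### 1.2.3 Overfitting Constructions

Feldman [11] used exponentially many separated directions to provide a bad point for every sample. Amir, Koren and Livni [12] and Schliserman, Sherman and Koren [13] steer gradient methods to such points, the latter by encoding the sample in the iterate. Our construction builds on these ideas. Here, however, the encoded samples have not yet been used, and the only channel is the choice between two consecutive models. Moreover, all functions must be smooth and the bias must last indefinitely.

## 2 Delayed Federated Averaging with Advance Notice

The goal is to minimize $F=\frac1N\sum_{i=1}^NF_i$ on $\mathbb R^d$, where $F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi)$.

### 2.1 Clients' and Server's Procedures

The cohorts $\mathcal I_0,\mathcal I_1,\dots$ are independent. Each consists of $n\le N$ uniform draws from $[N]$ with replacement, and sums over a cohort count multiplicity. A client $i\in\mathcal I_t$ starts from the model $w_i^{t,0}=w^{\tau_i(t)}$ and computes
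$$w_i^{t,k+1}=w_i^{t,k}-\bar\eta\nabla f(w_i^{t,k};\xi_i^{t,k}),\qquad 0\le k<K.$$
With global learning rate $\eta$ and $\gamma:=\eta\bar\eta K$, the DeFedAvg-nIID iteration of [2] is
$$w^{t+1}=w^t-\frac{\gamma}{nK}\sum_{i\in\mathcal I_t}\sum_{k=0}^{K-1}\nabla f(w_i^{t,k};\xi_i^{t,k}).\tag{1}$$

### 2.2 Scheduler's Procedures

A *scheduler with notice* $H\in\{0,1,\dots,\infty\}$ chooses the indices $\tau_i(t)$ as functions of $\mathcal I_0,\dots,\mathcal I_{t+H}$ and of the data samples used before round $t$. It controls nothing else.

The case $H=0$ includes fixed delays and delays that adapt to the past. With exact gradients, the case $H=\infty$ amounts to taking the worst delay pattern inside the expectation.

### 2.3 Practical Issues

A server may announce cohorts early so that slow clients can prepare and the others can rest. Some secure aggregation protocols derive cohorts from public randomness [14]. In either case, a party that can only hold back a broadcast for one round acts as a scheduler with notice.

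Our lower bound concerns iteration (1). A server can avoid it by freezing the model for $2\lambda$ rounds and using only the last $\lambda$ cohorts, as in [15]. Doing so gives up asynchronous updating.

## 3 Theoretical Analyses

Throughout, $c$ and $C$ are positive constants that may change between statements. They are universal unless stated otherwise.

**Assumption 1** (smoothness). Each $\nabla F_i$ is $L$-Lipschitz, and $F(w^0)-\inf F\le\Delta$.

**Assumption 2** (stochastic gradients). The samples $\xi_i^{t,k}\sim\mathcal D_i$ are independent of each other and of the cohorts. For fixed $w$, the vector $\nabla f(w;\xi_i^{t,k})$ has mean $\nabla F_i(w)$ and variance at most $\sigma^2$.

**Assumption 3** (bounded delay). For an integer $\lambda\ge1$, we have $(t-\lambda)_+\le\tau_i(t)\le t$.

**Assumption 4** (bounded heterogeneity). For all $i$ and $w$, we have $\|\nabla F_i(w)-\nabla F(w)\|\le\nu$.

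*Why Uniform Sampling Is Not Enough.* When $H\ge1$, the model $w^t$ can depend on $\mathcal I_t$ through earlier delays. Then $\frac1n\sum_{i\in\mathcal I_t}\nabla F_i(w^t)$ need not be conditionally unbiased. Wang et al. [2, Section 3] point out the analogous difficulty for methods that reuse old data samples. The results below quantify it for client samples.

### 3.1 Upper Bound for Every Notice

**Theorem 1.** *Suppose that Assumptions 1–4 hold, $\bar\eta\le1/(8LK)$, and $1/T\le\gamma L\le1/(100\lambda)$. Then every scheduler with notice $H$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le C\left[\frac{\Delta}{\gamma T}+\Big(\frac{\gamma L}{n}+\bar\eta^2K^2L^2\Big)\Big(\nu^2+\frac{\sigma^2}{K}\Big)+\rho^2\nu^2\,\mathbf 1\{H>cH_*\}\right].$$

All proofs are in the appendix. To interpret the bound, fix $L,\Delta,\nu>0$ and $\sigma$, and take $\gamma\asymp\sqrt{n/T}$ and $\eta\ge\sqrt n$. The rate is then $\mathcal O(1/\sqrt{nT})$ as soon as $T\gtrsim n\lambda^2$, provided that the notice is at most a small multiple of
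$$H_*\asymp\sqrt{T/n}+T/N.$$
For comparison, [2, Theorem 1] requires $T\gtrsim nK\lambda^4$ and bounded gradients, although it bounds heterogeneity only in expectation along the iterates.

### 3.2 Lower Bound with One Round of Staleness

Let $\Lambda=\ln\big(nT(1+\nu^2/L\Delta)\big)$.

**Theorem 2.** *Let $K=1$, $\sigma=0$ and $\lambda=1$. Suppose that $L,\Delta,\nu>0$, $T\ge3$, $1/T\le\gamma L\le1$, and*
$$\min\Big\{N,\frac n{\gamma L}\Big\}\ge C\max\Big\{\Lambda,\sqrt{\frac n{\gamma L}}\Big\}.\tag{2}$$
*Then there are an instance in dimension $\mathcal O(nT\Lambda)$ and a scheduler with notice $H=\lceil C\Lambda H_*\rceil$ such that:*

1. *Assumptions 1–4 hold, $F$ is convex, $F(w^0)-\inf F=\Delta$, and $\|\nabla F_i\|\le\nu$ everywhere.*
2. *With probability at least $1-1/T$,*
$$\|\nabla F(w^t)\|\ge c\rho\nu\qquad\text{for all }H\le t\le T.$$

*If also $L\Delta\ge C\rho\Lambda\nu^2$, the instance can be chosen so that the bound holds for all $0\le t\le T$.*

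The square-root condition in (2) is equivalent to $\rho^2\ge C^2\gamma L/n$. It excludes only the range in which ordinary sampling error already dominates.

For exact gradients bounded by $\nu$, the learning rates of [2] give $\gamma=\sqrt{2n\Delta/(L\nu^2T)}$. Fix $L,\Delta,\nu,n$, let $T$ be large, and take $N\ge\sqrt{nT}$. Then the gradient norm stays above a positive constant after $\mathcal O(\sqrt{T}\log T)$ rounds. The instance meets all six numbered assumptions of [2]. Hence the implicit condition that delays do not anticipate sampling cannot be removed from that analysis.

One may also read the $N$ functions as data points shared by identical clients. The same example then applies to DeFedAvg-IID when the scheduler knows the data-loader seed.

The construction has three parts.

1. The scheduler uses its one-round choices to write, at a tiny scale, which clients will be oversampled later.
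2. The objective decodes this message and pushes the iterate onto a ray reserved for it.
3. Along that ray, the oversampled clients amplify the push and carry the iterate uphill.

This also explains the value of $\rho$. Choosing $N$ signs to fit $M$ rounds gives a relative bias $\rho\approx\sqrt{N/(nM)}$. By smoothness, new signs can take effect only after the iterate has moved a distance $\nu/L$, which takes $M\approx1/(\gamma L\rho)$ rounds. These two relations give $\rho\approx\gamma LN/n$ and $M\approx H_*$.

### 3.3 The Tight Rate over All Delay Patterns

For $K=1$ and $\sigma=0$, define
$$\mathcal R=\inf_{\gamma>0}\ \sup_{F_1,\dots,F_N}\ \mathbb E\max_{\tau}\frac1T\sum_{t<T}\|\nabla F(w^t)\|^2 .$$
The supremum is over instances of any dimension satisfying Assumptions 1 and 4. The maximum is over patterns satisfying Assumption 3.

**Theorem 3.** *Fix $L,\Delta,\nu>0$, and allow constants to depend on them. If $N\ge2$, $T\ge100\lambda$ and $nT\ge CN\ln^3(nT)$, then*
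$$\mathcal R\asymp\frac\lambda T+\frac1{\sqrt{nT}}+\Big(\frac N{nT}\Big)^{2/3}.$$
*If the maximum over $\tau$ is moved outside the expectation, the same statement holds without the last term.*

Thus tuning the step size does not remove the effect. The last term exceeds $1/\sqrt{nT}$ until $nT$ reaches $N^4$.

## 4 Conclusion

We determined how far the guarantee of DeFedAvg extends when delays can anticipate client sampling. The additional error is tight up to constants, and the critical notice is tight up to a logarithm. Closing that logarithmic gap remains open.

The example is a worst-case construction. It depends on $\gamma$ and $T$, and its constants are far from practical. Its clients are nonconvex, and we do not know whether convex clients admit the same effect.

## Appendix A: Proofs of Theorems

We use two standard facts.

**Fact 1** (little Grothendieck inequality [16]). For a real matrix $(a_{ji})$ and Euclidean vectors with $\|v_i\|\le1$,
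$$\sum_j\Big\|\sum_ia_{ji}v_i\Big\|^2\le\frac\pi2\max_{s_i\in\{\pm1\}}\sum_j\Big(\sum_ia_{ji}s_i\Big)^2.$$

**Fact 2.**

- (Doob) A vector martingale satisfies $\mathbb E\max_{l\le k}\|S_l\|^2\le4\mathbb E\|S_k\|^2$.
- (Hoeffding) Partial sums of independent centered variables, each ranging over an interval of length 2, satisfy $\mathbb P(\max_{l\le k}|S_l|>ky)\le2e^{-ky^2/2}$.
- (McDiarmid [17]) Suppose a function of $k$ independent variables changes by at most $a$ when one variable changes. Then each one-sided deviation of size $y$ from its mean has probability at most $e^{-2y^2/(ka^2)}$.

### A.1 Proof of Theorem 1

Let $m=\lfloor1/(100\gamma L)\rfloor$. Then $\lambda\le m\le T$ and $1/200\le\gamma Lm\le1/100$. Put $W=\lceil T/m\rceil$, and continue the run without delays to round $Wm\le2T$. Window $j$ consists of rounds $jm,\dots,jm+m-1$. Define
$$x_j=w^{jm},\qquad G_j=\|\nabla F(x_j)\|,\qquad R_j=\frac1{\gamma m}\max_{l\le m}\|w^{jm+l}-x_j\|,$$
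with $R_{-1}=0$. Every model read in window $j$ satisfies
$$L\|w^{\tau_i(t)}-x_j\|\le(R_j+2R_{j-1})/100.\tag{3}$$

For a random sequence $X$, write $[X]=(\frac1W\sum_{j<W}\mathbb EX_j^2)^{1/2}$. This is a norm. It is finite for all sequences below, because gradients grow at most linearly and the horizon is finite.

For a table $v=(v_1,\dots,v_N)$ of vectors with mean $\bar v$, put $\|v\|_\infty=\max_i\|v_i\|$ and
$$\beta_j(v)=\frac1{nm}\max_{l\le m}\Big\|\sum_{t=jm}^{jm+l-1}\sum_{i\in\mathcal I_t}(v_i-\bar v)\Big\|.$$
This seminorm is at most $2\|v\|_\infty$, and it is unchanged when a common vector is added to all entries. Let $v(x)=(\nabla F_i(x))_i$ and $B_j=\beta_j(v(x_j))$. Assumption 4 gives $B_j\le\nu$.

#### A.1.1 Technical Lemmas

**Lemma 1.** *For a set $\mathcal J$ of at most $N$ windows, let*
$$Y=nm\sup_{\|v\|_\infty\le1}\sum_{j\in\mathcal J}\beta_j(v)^2.$$
*Then $\mathbb E[Y\mathbf 1\{Y>18N\}]\le10$, and hence $\mathbb EY\le28N$.*

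*Proof.* For a given $v$, fix the maximizing $l$ in each window and apply Fact 1. This gives
$$Y\le\frac\pi2\,nm\max_{s\in\{\pm1\}^N}\sum_{j\in\mathcal J}\beta_j(s)^2.$$
For fixed $s$, the variables $\beta_j(s)$ are independent. Hoeffding's bound gives $\mathbb P(nm\beta_j(s)^2/4>z)\le2e^{-2z}$, so $\mathbb Ee^{nm\beta_j(s)^2/4}\le3$.

By Markov's inequality and a union bound over $s$, we have $Y\le2\pi(N\ln6+N+y)\le18N+7y$ except with probability $e^{-N-y}$. Integrating over $y\ge0$ gives $\mathbb E[Y\mathbf 1\{Y>18N\}]\le(18N+7)e^{-N}\le10$. ∎

**Lemma 2.** *With $c=10^{-5}$,*
$$[B]\le\tfrac1{10}[R]+C\nu\Big(\sqrt{\gamma L/n}+\rho\,\mathbf 1\{H>cH_*\}\Big).$$

*Proof.* We use three observations:

- Smoothness gives $\|v(x_{k+1})-v(x_k)\|_\infty\le R_k/100$.
- The model $w^t$ is independent of the cohorts from round $t+H$ onward.
- If $x$ is independent of the cohorts of window $j$, then Doob's inequality gives
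$$\mathbb E\beta_j(v(x))^2\le4\nu^2/(nm).\tag{4}$$

*Case $nm<N$.* Here $\rho\ge1/200$, so $B_j\le200\rho\nu$. If $H\le cH_*$, then $H\le m$. In that case use $B_j\le\beta_j(v(x_{(j-1)_+}))+R_{j-1}/50$ together with (4).

*Case $nm\ge N$.* Let $J=\min\{N,\lfloor nm/N\rfloor\}$. Group the windows into blocks of $J$, with the last block possibly shorter. For a block $\mathcal J$, let its *anchor* $x_*$ be the first model of the preceding block. The first block has anchor $w^0$.

Telescope $v(x_j)-v(x_*)$ and apply Minkowski's inequality. On the event $Y\le18N$, this gives
$$\Big(\sum_{j\in\mathcal J}B_j^2\Big)^{1/2}\le\Big(\sum_{j\in\mathcal J}\beta_j(v(x_*))^2\Big)^{1/2}+\sqrt{\frac{18N}{nm}}\sum_k\frac{R_k}{100},$$
where $k$ ranges over this block and the preceding one. Since $NJ\le nm$, the square of the last term is at most $36\cdot10^{-4}\sum_kR_k^2$. Each $k$ occurs for at most two blocks, so these terms contribute at most $[R]/10$ to $[B]$.

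On the event $Y>18N$, use $B_j^2\le\nu^2Y/(nm)$. By Lemma 1, this contributes at most $\nu\sqrt{10/(nm)}$.

It remains to bound the anchor terms. The first block is covered by (4). There are at most $W/J$ other blocks, and each has $\mathbb E\sum_{j}\beta_j(v(x_*))^2\le28N\nu^2/(nm)$. The mean square of the anchor terms is therefore at most
$$\frac{\nu^2}{nm}\Big(4+\frac{28N}{J}\Big).$$
If $J=N$, this is $\mathcal O(\nu^2\gamma L/n)$.

If $J<N$, then $J\ge nm/(2N)$, and the bound is $\mathcal O(\nu^2\gamma L/n+\rho^2\nu^2)$. In this subcase we also have $Jm\ge cH_*$. So when $H\le cH_*$, every anchor is independent of the cohorts of its block, and (4) removes the term $\rho^2\nu^2$. ∎

Next define the data noise of round $t$ as
$$\zeta_t=\frac1{nK}\sum_{i\in\mathcal I_t}\sum_k\big(\nabla f(w_i^{t,k};\xi_i^{t,k})-\nabla F_i(w_i^{t,k})\big).$$
Let $Z_j=\frac1m\max_{l\le m}\|\sum_{t=jm}^{jm+l-1}\zeta_t\|$. Let $D_j$ be the average of $L\|w_i^{t,k}-w_i^{t,0}\|$ over the $mnK$ terms of window $j$. Put $\vartheta=\bar\eta KL\le1/8$.

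**Lemma 3.** *We have $[Z]^2\le8\sigma^2/(nKm)$ and*
$$[D]\le2\vartheta\big([G]+0.03[R]+\nu+\sigma/\sqrt K\big).$$

*Proof.* Conditionally on all cohorts, the individual noise terms are martingale differences. The squared multiplicities in a cohort have expected sum $n+n(n-1)/N\le2n$. Hence $\mathbb E\|\zeta_t\|^2\le2\sigma^2/(nK)$, and Doob's inequality gives the first bound.

Now condition also on the data used before round $t$. Let $e$ be the maximum over $k$ of the conditional $L^2$ norm of $w_i^{t,k}-w_i^{t,0}$. The local recursion gives
$$e\le\bar\eta\big(K\|\nabla F_i(w_i^{t,0})\|+KLe+\sigma\sqrt K\big).$$
Therefore $Le\le2\vartheta(\|\nabla F(w_i^{t,0})\|+\nu+\sigma/\sqrt K)$. Square this inequality, take expectations, and apply Jensen's inequality and (3). ∎

#### A.1.2 Putting Ingredients Together

Let $E_j=B_j+Z_j+D_j+(R_j+2R_{j-1})/100$. By (1) and (3), for every $l\le m$,
$$\|w^{jm+l}-x_j+\gamma l\nabla F(x_j)\|\le\gamma mE_j.$$
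Thus $R_j\le G_j+E_j$. Since $\gamma mL\le1$, the descent lemma also gives
$$F(x_{j+1})\le F(x_j)-\tfrac{\gamma m}2(G_j^2-E_j^2).$$

Put $U=[G]+[E]$. Then $[R]\le U$, and summing the descent inequality gives $U\le\sqrt{2\Delta/(\gamma T)}+2[E]$.

Let $\Xi^2$ be the sum of the last two terms in the bracket of Theorem 1. Lemmas 2 and 3 give
$$[E]\le(0.1+0.2575+0.03)U+C\Xi\le0.4U+C\Xi.$$
Hence $U\le5\sqrt{2\Delta/(\gamma T)}+10C\Xi$.

Finally, $\|\nabla F(w^t)\|\le G_j+R_j/100$ in window $j$, and $Wm\le2T$. The left side of Theorem 1 is therefore at most $3U^2$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 The Instance and the Scheduler

We construct normalized functions $\hat F_i$ whose gradient norms and smoothness constants are at most a universal constant $C_*$. We then set
$$F_i(w)=\frac{\nu^2}{C_*L}\hat F_i(Lw/\nu).$$
In normalized coordinates, the step size is $\alpha=\gamma L/C_*$ and the required initial gap is $\hat\Delta=C_*L\Delta/\nu^2$. The run starts at the origin. Notation in this subsection is independent of A.1.

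**Parameters.** Fix $\theta=e^{-2001}/80$ and $\varepsilon=\theta^3/2$, and take $C_*\ge12/\varepsilon$. Let
$$P=\min\{\lfloor N/2\rfloor,\lfloor n/\alpha\rfloor\},\qquad\text{so that } n/3\le P\le n/\alpha.$$
Choose a multiple $m$ of 6 with $\varepsilon/2\le\alpha m\le\varepsilon$. Then choose a multiple $M$ of $m$ with
$$\Theta:=\alpha\sqrt{PM/n}\in[480,960].$$
This is possible because $n/(P\alpha^2)\ge1/\alpha\ge m$. Set
$$b=\frac{\varepsilon}{\alpha M},\qquad\delta=\frac{\alpha\min\{1,\hat\Delta^{1/2}\}}T,\qquad\delta'=\frac{\alpha\delta}n.$$
Let $\ell$ be the least integer with $r_0:=e^{-\ell\theta}\le\min\{\alpha\delta'/n,\ \theta/4\}$, and let $S=11\ell+1$. These choices give
$$\alpha M\ge480^2,\qquad M\asymp H_*,\qquad b\asymp\rho,\qquad S=\mathcal O(\Lambda).$$

**Clients.** For each *type* $p\in[P]$ and each *sign* $\pm1$, take a separate group of $\lfloor N/(2P)\rfloor$ clients. Write $p(i)$ and $o(i)$ for the type and sign of client $i$. The remaining clients, at most half of all clients, have sign 0. Define $q_t\in\mathbb R^P$ by
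$$q_{t,p}=\frac1n\sum_{i\in\mathcal I_t:\ p(i)=p}o(i).$$

**Time.** *Stage* $k$ consists of rounds $kM,\dots,kM+M-1$, for $0\le k\le\bar k:=\lfloor T/M\rfloor$. Stages are divided into *windows* of $m$ rounds, and windows into *triples* $\{3j,3j+1,3j+2\}$. The middle index of a triple is a *mark*, and its last round is a *decision round*.

A draw is *clean* if it occurs in a decision round, its client has sign $+1$, and that client is drawn only once in that round. A type is *available* in a half-stage if it has a clean draw there.

For $S\le k\le\bar k+S$, define the *pattern* $s_k\in\{0,1\}^P$ by setting $s_{k,p}=1$ exactly when both of the following hold:

- type $p$ is available in the first half of stage $k-S$;
- $\sum_{t\in\text{stage }k}q_{t,p}>0$.

**Variables and global objective.** The variables are a clock $x\in\mathbb R$, registers $z_k\in\mathbb R^P$ for $S\le k\le\bar k+S$, and two vectors $u_1,u_2$. Let
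$$\hat F=\psi(x)+b\varphi(\|u_1\|)+b\varphi(\|u_2\|),\qquad\hat F_i=\hat F+o(i)h_{p(i)}.$$
The signs cancel, so the $\hat F_i$ average to $\hat F$. Here $\varphi(0)=0$ and $\varphi'(r)=\min\{(r-1)_+,1\}$.

The function $\psi$ is convex, nonincreasing and 1-smooth. It has slope $-\delta/\alpha$ on $(-\infty,T\delta]$ and satisfies $\psi(0)-\inf\psi=\hat\Delta$. Such a function exists: flattening immediately after $T\delta$ gives a drop of $(\delta/\alpha)^2(\alpha T+\frac12)\le\hat\Delta/2$, and extending the linear part gives any larger drop.

**Wells.** For $0\le j\le11\ell$, put $y_j=\theta\min\{j-\ell,\ 9\ell-j\}$. Let $r_j=e^{y_j}$ if $y_j\le0$, and $r_j=1+y_j$ otherwise. The radii rise from $r_0$ to $1+4\ell\theta$ and then fall to $r_{11\ell}=r_0^2$.

Write $A(r)=\min\{r,1\}$ and $A_j=A(r_j)$. The *well* $g_j$ equals $r_j-r$ when $|r-r_j|\le A_j/4$, vanishes when $|r-r_j|\ge A_j/2$, and is linear in between. It is 1-Lipschitz.

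A *word* is an array $\omega=(\omega_1,\dots,\omega_{11\ell})$ with rows in $\{0,1\}^P$. Assign to the words unit vectors $e_\omega$ with pairwise inner products at most $1/2$. Random sign vectors show that dimension $\mathcal O(\ell P)$ suffices, and we give $u_1,u_2$ this dimension. The total dimension is then $\mathcal O(nT\Lambda)$.

The *launch stages* of $u_1$ are $S,2S,\dots$, and those of $u_2$ are $S+6\ell,2S+6\ell,\dots$. For a launch stage $k$, write $z_{(k)}=(z_{k+1},\dots,z_{k+11\ell})$.

**The functions $h_p$.** Fix smooth cutoffs $\kappa,\chi:\mathbb R\to[0,1]$ as follows. The function $\kappa$ equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac13,\frac13)$. The function $\chi$ vanishes below $0.9$ and equals 1 above $0.95$. Then $h_p$ is the sum of three kinds of terms.

1. For each mark $t$ in the first half of a stage $k$, a *writing term*
$$-\delta\,\kappa(x/\delta-t)\,\kappa(z_{k+S,p}/\delta)\,z_{k+S,p}.$$
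2. For each $u\in\{u_1,u_2\}$ and each mark $t$ in the second half of a launch stage $k$ of $u$, a *launching term*
$$-\frac{nr_0}\alpha\,\kappa(x/\delta-t)\sum_\omega\kappa\Big(\frac{\|(z_{(k)}-\delta'\omega,\ u)\|}{\delta'}\Big)\langle e_\omega,u\rangle.$$
3. For each $u\in\{u_1,u_2\}$, a *transport term*
$$\sum_\omega\chi\Big(\frac{\langle e_\omega,u\rangle}{\|u\|}\Big)\Phi_{p,\omega}(\|u\|),\qquad\Phi_{p,\omega}(r)=-\int_0^r\sum_{j=1}^{11\ell}\omega_{j,p}\,g_j(r')\,dr'.$$

The transport term vanishes near $u=0$. None of these functions depends on the realized cohorts.

**Scheduler.** In rounds $3j$ and $3j+1$, every client reads $w^{3j}$. In round $3j+2$, *designated* clients read $w^{3j+1}$ and all others read $w^{3j+2}$. The designated draws are:

- in the first half of stage $k$, the first clean draw of each type $p$ with $s_{k+S,p}=1$;
- in the second half of a launch stage, the first clean draw, if there is one.

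All delays are 0 or 1, and notice $(S+1)M$ suffices.

#### A.2.2 Technical Lemmas

**Lemma 4.** *For a universal choice of $C_*$, the gradient norms and smoothness constants of $\hat F$ and of every $h_p$ are at most $C_*/2$.*

*Proof.* The claim for $\hat F$ follows from $b\le1$ and $\delta/\alpha\le1$.

Writing and launching terms for different marks have disjoint supports. So do the summands of one launching term. Each is a product of an amplitude at most $a$, a linear function bounded by $a$ on the support, and cutoffs varying on scales at least $a$. Here $a=\delta$ for writing and $a=\delta'$ for launching. Their first and second derivatives are therefore $\mathcal O(1)$.

For the wells, put $y(r)=\int_1^rdr'/A(r')$, so that $y(r_j)=y_j$. If $|r-r_j|\le A_j/2$, then $A\ge A_j/2$ between $r$ and $r_j$. Hence
$$|y(r)-y_j|\le1\qquad\text{and}\qquad|g_j(r)|\le A(r)/2.\tag{5}$$
Each level occurs at most twice, so an interval of length 4 contains $y_j$ for at most $10/\theta$ indices $j$. Consequently
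$$|\Phi''|\le10/\theta\ \text{ a.e.},\qquad|\Phi'|\le10A/\theta,\qquad|\Phi|\le10rA/\theta.$$

With $r=\|u\|$, the angular factor has first derivative $\mathcal O(1/r)$ and second derivative $\mathcal O(1/r^2)$. Each transport summand therefore has gradient norm and smoothness constant $\mathcal O(1/\theta)$. Their supporting cones meet only at the origin, because $0.9>\cos(\pi/6)$. ∎

For a window $\mathcal W$ and $s\in\{0,1\}^P$, let $Y_{\mathcal W}(s)$ be the maximum of $\alpha|\sum_t\langle q_t,s\rangle|$ over subintervals of $\mathcal W$. Let $V_k(s)$ be the sum of $Y_{\mathcal W}(s)$ over the windows of stage $k$.

**Lemma 5.** *With probability at least $1-1/T$, every stage $k\le\bar k$ has the following properties.*

*(a) At least $P/20$ types are available in each half.*

*(b) If $k\ge S$, then $\alpha\sum_{t\in\text{stage }k}\langle q_t,s_k\rangle\ge3$.*

*(c) $V_k(s)\le2000$ for all $s\in\{0,1\}^P$.*

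*(d) $V_k(s_{k'})\le\varepsilon$ for every pattern with $k'\notin\{k,k+S\}$.*

*Proof.* (a) Use only the first $\lceil4P/n\rceil$ decision rounds of the half-stage. They exist because $M\ge480^2/\alpha$, and they contain between $4P$ and $7P$ draws.

Among these draws, the number with type $p$ and sign $+1$ is binomial with some mean $\mu\ge1$. The number of clean ones has mean at least $\mu(1-1/N)^{n-1}\ge\mu/e$ and second moment at most $2\mu^2$. It is therefore positive with probability at least $1/(2e^2)>1/15$. Changing one draw changes the number of available types by at most 2. McDiarmid's inequality gives (a) with failure probability $e^{-cP}$.

For the other parts, consider a function of the $nM$ draws of a stage that changes by at most $2\alpha/n$ when one draw changes. Its one-sided deviations of size $y$ have probability at most
$$\exp\big(-Py^2/(2\Theta^2)\big).\tag{6}$$

(b) Condition on stage $k-S$, and suppose that (a) holds there. The variable $Q_p=n\sum_{t\in\text{stage }k}q_{t,p}$ is a sum of independent symmetric variables in $\{0,\pm1\}$. Its variance $v$ is at least $nM/(2P)\ge1$, and its fourth moment is at most $4v^2$. Hölder's inequality gives $\mathbb E|Q_p|\ge\sqrt v/2$, so $\mathbb E(Q_p)_+\ge\sqrt v/4$.

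The sum in (b) equals $\frac\alpha n\sum_{p\text{ available}}(Q_p)_+$. Its mean is at least $\Theta/(80\sqrt2)>4$. Apply (6) with $y=1$.

(c), (d) For fixed $s$, Doob's inequality gives $\mathbb EY_{\mathcal W}(s)\le4\alpha\sqrt{m/n}$. Hence
$$\mathbb EV_k(s)\le4\Theta\sqrt{\frac M{mP}}\le4\Theta^2\sqrt{\frac{2n}{\varepsilon\alpha P^2}}\le\frac\varepsilon2,$$
where the last step uses (2). For (c), apply (6) with $y=2\Theta$ and take a union bound over the $2^P$ vectors $s$. For (d), note that $s_{k'}$ depends only on stages $k'$ and $k'-S$, so it is independent of stage $k$. Apply (6) with $y=\varepsilon/2$.

There are $\mathcal O(T^2)$ events, each failing with probability at most $e^{-cP}$. By (2), $P$ exceeds a sufficiently large multiple of $\ln T$. ∎

From now on, assume the event of Lemma 5. We say that $u\ne0$ lies on an *$\omega$-ray* if $\langle e_\omega,u\rangle>0.95\|u\|$.

**Lemma 6.** *Consider an interval of whole triples in stage $k$ during which no launching term acts on $u$. Fix $j$, and let $d=\big|\|u\|-r_j\big|/A_j$. Suppose that $u$ starts on an $\omega$-ray with $d\le3\theta$.*

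*(i) If $V_k(\omega_l)\le\varepsilon$ for all $l$, the final value of $d$ exceeds the initial value by at most $12\theta^2$.*

*(ii) If the interval is the whole stage, $\omega_j=s_k$, and $V_k(\omega_l)\le\varepsilon$ for all $l\ne j$, the final value of $d$ is at most $\theta$.*

*In both cases, $u$ remains on its ray and $d\le1/4$ throughout.*

*Proof.* On an $\omega$-ray, the negative gradient of client $i$ with respect to $u$ is radial. Its outward component is
$$f_i(r)=o(i)\sum_l\omega_{l,p(i)}\,g_l(r)-b\varphi'(r).$$
Extend $f_i$ by zero to $r\le0$. It is $(11/\theta)$-Lipschitz. We analyze the resulting scalar recursion. The bound $d\le1/4$ will show that $r$ stays positive, so the scalar recursion is the true one.

Call every well *foreign* in case (i), and every well other than $g_j$ foreign in case (ii). Consider the part of a window $\mathcal W$ that lies in the interval, and suppose it starts with $d\le1/4$. In case (ii), let $X=\alpha\sum_{t\in\mathcal W}\langle q_t,s_k\rangle$ and $Y=Y_{\mathcal W}(s_k)$. In case (i), let $X=Y=0$. In both cases $|X|\le Y\le\alpha m\le1$. Put
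$$Q=2\alpha mb+\sum_{l\text{ foreign},\ |y_l-y_j|\le2}Y_{\mathcal W}(\omega_l).$$
Summed over the windows, $\sum Q\le2\varepsilon+10\varepsilon/\theta\le6\theta^2$.

First evaluate all forces at the starting radius, and measure distances in units of $A_j$. By (5), the foreign wells and $b\varphi'$ contribute at most $Q$ to any partial sum. In case (ii), the well $g_j$ contributes at most $dY$ to any partial sum. Over the whole window, it multiplies $r-r_j$ by $1-X$.

Let $O$ be the largest actual displacement in this part of the window. Clients read only models from their own triple. Freezing the radius therefore causes an error of at most $\alpha m(11/\theta)O\le6\theta^2O$. It follows that $O\le2(dY+Q)$, and the next value of $d$ satisfies
$$d_{\rm new}\le(1-X)d+Q+12\theta^2(dY+Q)\le e^{-X+12\theta^2Y}d+2Q.$$

By Lemma 5(c), any product of consecutive factors $e^{-X+12\theta^2Y}$ is at most $e^{2001}$. By induction, $d\le e^{2001}(3\theta+12\theta^2)\le1/20$ at window boundaries. Inside a window, the deviation is at most $d+O\le3/20+12\theta^2<1/4$.

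Statement (i) follows by summing $d_{\rm new}\le d+2Q$. In case (ii), Lemma 5(b) and (c) bound the full product by $e^{-2}$. The final value of $d$ is then at most $3\theta e^{-2}+12\theta^2e^{2001}<\theta$. ∎

#### A.2.3 Putting Ingredients Together

Lemma 4 and the rescaling give the first assertion of the theorem. We now follow the run up to round $T$.

*The clock.* At integer values of $x/\delta$, every $h_p$ has zero $x$-derivative. Hence $x^t=t\delta$. Only designated clients read a model whose index is a mark, so only they feel a writing or launching term.

*The registers.* A designated client of type $p$ in the first half of stage $k$ changes $z_{k+S,p}$ from $0$ to $\alpha\delta/n=\delta'$. We check below that launching does not change any register. Thus $z_{k+S}=\delta's_{k+S}$ from the end of stage $k$ onward.

*The trips.* Fix $u\in\{u_1,u_2\}$. We prove by induction that, at the start of each of its launch stages $k$, one of the following holds:

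- $u=0$, if this is its first launch;
- $u$ lies on a ray of the word $(s_{k-11\ell},\dots,s_{k-1})$, with $\big|\|u\|-r_0^2\big|\le\theta r_0^2$.

The first alternative holds initially because no force acts on $u=0$ before a launch. The induction runs in time order, jointly for both vectors and the registers.

At the start of stage $k$, we have $z_{(k)}=\delta'\omega$ with $\omega=(s_{k+1},\dots,s_{k+11\ell})$. By Lemma 5(a), a designated draw occurs in the second half of the stage. Apply Lemma 6(i) with $j=11\ell$, using Lemma 5(d). Without the launching term, $\|u\|$ would stay at most $2r_0^2<\delta'/4$ through the end of that round. This bound is trivial for the first launch.

At the model read by the designated client, the cutoff for $\omega$ is therefore locally 1, and the cutoffs for all other words are locally 0. So the launching term changes no register and adds exactly $r_0e_\omega$ to $u$.

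The vector $u$ now lies on an $\omega$-ray, with $\big|\|u\|-r_0\big|\le2r_0^2\le\theta r_0/2$. Lemma 6(i) with $j=0$ gives $\big|\|u\|-r_0\big|\le\theta A_0$ at the end of stage $k$.

Suppose that $\big|\|u\|-r_{j-1}\big|\le\theta A_{j-1}$ at the end of stage $k+j-1$. Since $|y_j-y_{j-1}|=\theta$, we have
$$\big|\|u\|-r_j\big|\le2\theta e^\theta A_j\le3\theta A_j.$$
Lemmas 5(d) and 6(ii) then give $\big|\|u\|-r_j\big|\le\theta A_j$ at the end of stage $k+j$. Reaching $j=11\ell$ completes the induction.

*The gradient.* Throughout stages $k+2\ell,\dots,k+8\ell$ of a trip, $\|u\|\ge1+\ell\theta-\frac14\ge2$. Therefore $\|\nabla\hat F\|\ge b$ in these stages. The two vectors are launched $6\ell$ stages apart with period $11\ell+1$, so these ranges cover every stage from $S+2\ell$ onward. After rescaling,
$$\|\nabla F(w^t)\|\ge b\nu/C_*\ge c\rho\nu\qquad\text{for }2SM\le t\le T.$$
Since $2SM=\mathcal O(\Lambda H_*)$, the second assertion follows.

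For the final assertion, add to $\hat F$ a convex, nonincreasing, 1-smooth function of one new coordinate. Give it slope $-b$ up to position $2SM\alpha b$, and flatten it afterward. It keeps $\|\nabla\hat F\|\ge b$ for $t\le2SM$. Its total drop is $2\varepsilon Sb+b^2/2=\mathcal O(\rho\Lambda)$, which is at most $\hat\Delta/2$ under the extra hypothesis. Reduce the drop of $\psi$ by the same amount. ∎

### A.3 Proof of Theorem 3

Write $a=\gamma L$, $\rho_*=(N/(nT))^{1/3}$ and $a_*=n\rho_*/N$. Then $1/(a_*T)=\rho_*^2$.

*Upper bounds.* For $K=1$, the iterates depend on $\eta$ and $\bar\eta$ only through $\gamma$, so we may let $\bar\eta\to0$ in Theorem 1. For $\mathcal R$, use $H=\infty$ and $a=\min\{1/(100\lambda),\sqrt{n/T},a_*\}$. For fixed delay patterns, use $H=0$ and omit $a_*$ from the minimum. In both cases $a\ge1/T$.

*Lower bounds with fixed delays.* Fix $a>0$. We use three one-dimensional examples.

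First, let every $F_i=\mu x^2/2$, with $\mu=\min\{L,1/(2\gamma T)\}$, initial gap $\Delta$ and no delays. Then $|x^t|\ge|x^0|/2$ for $t\le T$, so the error is at least $\mu\Delta/2\gtrsim\min\{1,1/(aT)\}$.

Second, suppose $a(\lambda+1)\ge2$. Let every $F_i=Lx^2/2$, with initial gap $\Delta$. In each block of $\lambda+1$ rounds, let all clients read the block's first model $x$. The next block starts at $(1-a(\lambda+1))x$, which is no smaller in magnitude. Within a block, the iterates form an arithmetic progression with variance $a^2x^2((\lambda+1)^2-1)/12\ge x^2/4$. Complete blocks cover at least half the run, so the error is at least $L\Delta/4$.

We may therefore assume $1/T\le a\le2/(\lambda+1)\le1$. In this range, the first example gives $\Omega(\lambda/T)$.

Third, let $F_i=Lx^2/2+o(i)\nu x$, with $\lfloor N/2\rfloor$ clients of each sign, $x^0=0$ and no delays. Then
$$\mathbb E(Lx^t)^2\ge\frac{a^2\nu^2}{2n}\sum_{s<t}(1-a)^{2s}\gtrsim\frac an\qquad\text{for }t\ge T/2.$$
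Together with the bound $1/(aT)$, this gives $\Omega(1/\sqrt{nT})$. The statement for fixed patterns follows.

*The additional term.* It remains to prove the bound $\Omega(\rho_*^2)$. We may assume $N>(nT)^{1/4}$, since otherwise $\rho_*^2\le1/\sqrt{nT}$. The hypothesis on $nT$ then makes $N/\Lambda$ as large, and $\rho_*\Lambda$ as small, as we need.

If $a\le a_*$, the first example gives the bound. So let $a>a_*$. Then $\rho\ge\rho_*$ and $H_*\le T\rho_*$.

If (2) fails, then either $a/n\gtrsim\rho^2$ or $a/n\gtrsim1/\Lambda$. In both cases $a/n\gtrsim\rho_*^2$, and the third example gives the bound.

If (2) holds, Theorem 2 applies with $H\le T/2$. The error is then at least $c\rho^2\nu^2\gtrsim\rho_*^2$. ∎
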